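# Two Equal Communities Maximize the Metastability of the 2-Choices Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the 2-Choices dynamics, two communities joined by a sparse cut can hold different colors for a long time. We ask whether any network can hold them for longer. Among connected non-bipartite graphs with $N$ nodes and minimum degree $\omega(\log^2N)$, we prove that the largest expected consensus time is $e^{(\kappa/2+o(1))N}$, where $\kappa$ is given by a one-dimensional variational formula. The clustered regular graphs studied by Cruciani, Natale and Scornavacca attain this maximum. Conversely, every graph that attains it splits into two almost equal parts joined by a sparse cut.

The upper bound follows from an inequality: whenever both colors are present, the probabilities that red and that blue takes over within $N$ rounds have product at least $e^{-(\kappa+o(1))N}$. For asynchronous updates the maximum time is $2^{N/2+o(N)}$, and we determine the exponent for a general class of super-linear rules. With no assumption on the degrees or on the number of colors, the worst-case consensus time is $2^{\Theta(N)}$.

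## 1 Introduction

A *dynamics* is a rule by which the nodes of a network repeatedly revise their states after looking at their neighbors. In the 2-Choices dynamics (Definition 1), each node draws two random neighbors per round and takes their color if they agree. On complete graphs and strong expanders, one of two colors disappears within $O(\log N)$ rounds [DGM+11, SS20].

Cruciani, Natale and Scornavacca [CNS19] showed that communities change this picture. On two equal expanders joined by a sparse regular cut, a random coloring evolves with constant probability into one that has a different dominant color on each side. They interpret this both as community detection and as a model of speciation. The separation is only *metastable*, since eventually one color dies out.

This suggests an extremal question. *How long can a network on $N$ nodes keep two colors alive, and which networks keep them longest?* Two equal communities are the simplest design. However, hubs, nested communities, or groups that reinforce one another might conceivably do better.

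> **Informal description of Theorems 1–3.** Consider networks in which all degrees are much larger than $\log^2N$. None of them keeps two colors alive for more than about $e^{\kappa N/2}$ rounds. Two equal expanders joined by a sparse cut last that long. Any network that lasts that long has two almost equal sides joined by a sparse cut.

The idea is as follows. On the complete graph, a rare color invades by climbing through a sequence of densities up to $1/2$, which has probability about $e^{-\kappa N}$. On an arbitrary graph we impose the same densities as a *floor* on each node's probability of being red. Averages over neighborhoods inherit a floor whatever the topology, so no node costs more than it does on the complete graph. Moreover, a node costs something only when the unperturbed evolution would leave it below the floor. The floor is at most $1/2$, so in a given round this can happen for a red takeover or for a blue takeover, but not for both. One of the two takeovers therefore costs at most $\kappa N/2$.

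### 1.1 Metastability on clustered networks

It is proved in [CNS19] that the clustered state, with very few outliers, lasts for any polynomial number of rounds. Long coexistence also occurs on core-periphery networks [CNNS18]. Shimizu and Shiraga [SS19] found the cut density below which the two-block stochastic block model has configurations with consensus time $e^{\Omega(N)}$. Krapivsky and Redner [KR21] study long-lived polarization in a related two-class model.

**Comparison with our result.** These works bound the lifetime from below on particular families of graphs. We bound it from above on all graphs, find the exact exponent under a mild degree condition, and derive community structure from extremality. We know of no earlier general upper bound better than the elementary $N^{O(N)}$, obtained by forcing a color along a breadth-first search. The graphs of [CNS19] have degree $\Omega(\sqrt N)$, so Theorem 2 gives the exact exponential order of the time for which their two majorities persist.

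### 1.2 Evolutionary dynamics

Evolutionary graph theory asks how population structure affects fixation [LHN05]. For linear neutral rules such as the Voter dynamics, the consensus time on undirected graphs is polynomial [HP01]. The search for the slowest graphs in that setting is the closest precedent for our question. Iwamasa and Masuda [IM14] single out barbell graphs by numerical and analytical arguments. Brewster et al. [BSR+25] give rigorous upper and lower bounds, which differ by a polynomial factor.

For nonlinear rules, Cruise and Ganesh [CG14] analyze asynchronous polling on the complete graph. Their formula gives fixation probability $2^{-(N-1)}$ for a single mutant under 2-Choices, and the integral $\kappa_g$ of Section 4 appears in their work. Our contribution is to show that such complete-graph exponents control all graphs of degree $\omega(\log^2 N)$. In particular, up to a factor $e^{o(N)}$, none of these graphs resists a mutant better than the complete graph.

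### 1.3 Computational dynamics

Most analyses of 2-Choices seek conditions for fast consensus, either on expanders [CER14, CER+15, SS20] or on the complete graph with many colors [SS25, DA26]. Our lower bound combines a spectral estimate of the kind used in [CER+15, CNS19] with a standard exit-time argument from large deviations theory [FW12]. Our upper bounds use no spectral information. The change of measure in Lemma 4 and the nets in Lemma 3 are standard tools. The random head starts in Theorem 4 borrow an idea from low-diameter decompositions [LS93, MPX13].

## 2 Notation

Throughout, $G=(V,E)$ is a simple, connected, non-bipartite graph with $N$ nodes, degrees $d_v$ and minimum degree $\delta$. (On a bipartite graph the two sides can swap colors forever.) Asymptotic statements refer to sequences of graphs with $N\to\infty$.

Let $P$ be the transition matrix of the simple random walk, so that $P(v,S)$ is the fraction of neighbors of $v$ lying in $S$. A *configuration* is a vector $\sigma\in\{0,1\}^V$, with $1$ for red and $0$ for blue. Inequalities and maxima ($\vee$) of vectors are taken coordinatewise.

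**Definition 1 (2-Choices dynamics).** In every round, all nodes independently draw two uniform neighbors, with replacement. A node whose two samples have the same color takes that color. Every other node keeps its color.

Write $X(t)$ for the configuration at round $t$. Given $X(t)$, the nodes are independently red at round $t+1$ with probabilities $F(X_v(t),(PX(t))_v)$, where
$$F(x,p)=x(2p-p^2)+(1-x)p^2 .$$
On $[0,1]^2$ this function is nondecreasing in both arguments, and $F(1-x,1-p)=1-F(x,p)$. We set $f(s)=F(s,s)=3s^2-2s^3$.

Let $\mathcal T(G)$ be the expected time to reach a monochromatic configuration, maximized over initial configurations. Let $\rho_R(\sigma)$ and $\rho_B(\sigma)$ be the probabilities that, starting from $\sigma$, all nodes are red, respectively blue, at round $N$. Splitting time into blocks of $N$ rounds gives
$$\mathcal T(G)\le N\big/\min_\sigma\big(\rho_R(\sigma)+\rho_B(\sigma)\big).\tag{1}$$

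**Definition 2 (Clustered regular graph, as in [CNS19]).** A $d$-regular graph is *$(2n,d,b)$-clustered* if its nodes split into sets $V_1,V_2$ of size $n$ such that every node has exactly $b$ neighbors on the other side. We let $\lambda$ be the largest absolute value of an eigenvalue, other than the top one, of the random walk on $G[V_1]$ or on $G[V_2]$.

We now define the exponent. Let $\psi(\pi,\theta)=\ln(1-\pi+\pi e^\theta)$. For $x,y\in[0,1]$ and $p\in(0,1]$, put
$$J(x,p,y)=\sup_{\theta\ge0}\Big\{\theta y-x\,\psi(F(1,p),\theta)-(1-x)\,\psi(F(0,p),\theta)\Big\},\qquad I(s,y)=J(s,s,y).$$
Consider a node that is red with probability $x$ and sees a red fraction $p$. Then $J(x,p,y)$ is the relative entropy needed to make it red with probability at least $y$ in the next round.

**Definition 3 (Ladders and the constant $\kappa$).** The *action* of a sequence $s_0,\dots,s_L$ is $\sum_{t=1}^L I(s_{t-1},s_t)$. A *ladder from $s$* is a sequence $0<s=s_0<s_1<\dots<s_L=1/2$. Let $K(s)$ be the infimum of the actions of ladders from $s$, and let
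$$\kappa=\lim_{s\downarrow0}K(s).$$

Lemma 1 shows that this limit exists and is positive and finite. A non-rigorous numerical evaluation suggests $\kappa\approx1.12$, that is, $e^{\kappa/2}\approx1.75$. No proof uses this value.

## 3 Analysis of the 2-Choices dynamics

This section derives the three main theorems from six lemmas, which are proved in Appendix A.

**Theorem 1 (Takeover inequality).** *Suppose $\delta=\omega(\log^2N)$. Uniformly over configurations $\sigma$ that contain both colors,*
$$\rho_R(\sigma)\,\rho_B(\sigma)\ge e^{-(\kappa+o(1))N}.$$
*Consequently, $\mathcal T(G)\le e^{(\kappa/2+o(1))N}$.*

*Proof.* There are three steps.

1. At a small cost, either color can be planted in every neighborhood at once (Lemmas 2 and 3).
2. From there it can climb any ladder, at a cost bounded by a sum of charges to the nodes (Lemma 4).
3. The red and blue charges of a node add up to at most the action of the ladder.

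We first collect the properties of $J$. Here $D(q\|\pi)$ denotes the relative entropy between Bernoulli laws.

**Lemma 1 (One-round cost).**

- **(a)** *$J$ is continuous, nonincreasing in $x$ and $p$, and nondecreasing in $y$. If $p,y<1$ and $J(x,p,y)>0$, then increasing $x$ or $p$ strictly decreases $J$.*
- **(b)** *$J(x,p,y)=0$ if $y\le F(x,p)$. Otherwise $J(x,p,y)\ge2(y-F(x,p))^2$.*
- **(c)** *$y\ln(1/p)-\ln3\le J(x,p,y)\le2y\ln(1/p)$.*
- **(d)** *If $p<1$, there are $q_0,q_1\in[0,1]$ with $xq_1+(1-x)q_0\ge y$ and*
$$xD(q_1\|F(1,p))+(1-x)D(q_0\|F(0,p))=J(x,p,y).$$
- **(e)** *For $0<s<y\le1/2$, some increasing sequence from $s$ to $y$ has action at most $4y\ln(4/y)$. Every sequence in $(0,1/2]$ that starts at or below $s$ and ends at $1/2$ has action at least $K(s)$. The function $K$ is nonincreasing, and $1/16\le\kappa\le6\ln2$.*

A *schedule* is a sequence of sets $R_0,\dots,R_T\subseteq V$. Its *size* is $\sum_t|R_t|$, and its *cost* is
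$$\sum_{t=1}^T\sum_{v\in R_t}2\ln\frac1{P(v,R_{t-1})}.$$
With probability exactly $e^{-\mathrm{cost}}$, in every round $t\le T$ all nodes of $R_t$ draw both samples from $R_{t-1}$. This event carries a color from $R_0$ to $R_T$, and it does that color no harm elsewhere.

**Lemma 2 (Forcing).** *If $R_0$ is initially red, then every nondecreasing function $\varphi\ge0$ satisfies*
$$\mathbf E\,\varphi(X(T))\ge e^{-\mathrm{cost}}\;\mathbf E\,\varphi\big(X(T)\vee\mathbf 1_{R_T}\big).$$

**Lemma 3 (Seeding).** *Suppose $\delta=\omega(\log^2N)$. Fix $\varepsilon>0$ and any sufficiently small $\eta>0$. For large $N$ there are a set $S$ and a time $T\le N/2$ such that:*

- *$P(v,S)\ge\eta$ for all $v$;*
- *for each node $o$, some schedule with $R_0=\{o\}$ and $R_T=S$ has cost and size at most $\varepsilon N$.*

Next fix a ladder $s_0,\dots,s_L$ and a configuration $\sigma$. Define a deterministic trajectory in $[0,1]^V$ by
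$$x(-1)=\sigma,\qquad p(t)=Px(t),\qquad x_v(t+1)=F(x_v(t),p_v(t)).$$
For $1\le t\le L$, the *red charge* of $v$ at step $t$ is
$$c^R_{v,t}=J\big(x_v(t-1)\vee s_{t-1},\ p_v(t-1)\vee s_{t-1},\ s_t\big).$$
The *blue charge* $c^B_{v,t}$ is defined in the same way from $1-x$ and $1-p$, which form the trajectory of $1-\sigma$. Let $C^R(\sigma)$ and $C^B(\sigma)$ be the sums of these charges over $v$ and $t$.

**Lemma 4 (Climbing a ladder).** *Suppose $\delta=\omega(\log N)$. Fix $\varepsilon>0$, $\eta\in(0,1/4]$ and a ladder from $\eta^2$. For large $N$, the following holds for every $\sigma$ and every $S$ with $\min_vP(v,S)\ge\eta$. Started from $\sigma\vee\mathbf 1_S$, the process is all red within $N/2$ rounds with probability at least $e^{-C^R(\sigma)-\varepsilon N}$.*

By monotonicity, each charge at step $t$ is at most $I(s_{t-1},s_t)$. By Lemma 1(b), $c^R_{v,t}=0$ whenever $x_v(t)\ge s_t$. Since $s_t\le1/2$,
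$$c^R_{v,t}>0\ \Rightarrow\ x_v(t)<\tfrac12,\qquad\quad c^B_{v,t}>0\ \Rightarrow\ x_v(t)>\tfrac12.\tag{2}$$
So at most one of the two charges is positive, and
$$c^R_{v,t}+c^B_{v,t}\le I(s_{t-1},s_t).\tag{3}$$

Now fix $\varepsilon>0$. Take $\eta,S,T$ from Lemma 3, and a ladder from $\eta^2$ of action at most $K(\eta^2)+\varepsilon\le\kappa+\varepsilon$. Start the process from $\sigma$. Apply Lemma 2 to the schedule that begins at some red node, with $\varphi$ the probability of becoming all red within $N/2$ rounds. Then apply Lemma 4. Doing the same for blue, we obtain
$$\rho_R(\sigma)\ge e^{-2\varepsilon N}\,\mathbf E\,e^{-C^R(X(T))},\qquad \rho_B(\sigma)\ge e^{-2\varepsilon N}\,\mathbf E\,e^{-C^B(X(T))}.\tag{4}$$
Both expectations refer to the same unconditioned process. By Cauchy–Schwarz and (3),
$$\rho_R(\sigma)\rho_B(\sigma)\ge e^{-4\varepsilon N}\Big(\mathbf E\,e^{-(C^R+C^B)(X(T))/2}\Big)^2\ge e^{-(\kappa+5\varepsilon)N}.$$
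The bound on $\mathcal T(G)$ follows from (1). ∎

For the matching lower bound, let $W$ be a set of $n\to\infty$ nodes, and let $y(\sigma)$ be the red fraction of $W$. Call $W$ *well mixed* if
$$\max_\sigma\frac1n\sum_{v\in W}\big|(P\sigma)_v-y(\sigma)\big|=o(1).$$

**Lemma 5 (Invading a well-mixed set).** *Let $W$ be well mixed. Fix $\varepsilon>0$ and any sufficiently small $s>0$. For large $n$, from any configuration with $y\le s$, the probability that $y$ reaches $[1/2,1]$ before its next visit to $[0,s]$ is at most $e^{-(\kappa-\varepsilon)n}$.*

**Theorem 2 (Extremal graphs).**

- **(i)** *Let $G$ be $(2n,d,b)$-clustered with $b/d=o(1)$ and $\lambda=o(1)$. Start with $o(n)$ red nodes in $V_1$ and $o(n)$ blue nodes in $V_2$. For each $\varepsilon>0$, with probability $1-e^{-\Omega(n)}$, both communities keep their majority colors for $e^{(\kappa-\varepsilon)n}$ rounds. If also $d=\omega(\log^2n)$, then $\mathcal T(G)=e^{(\kappa/2+o(1))N}$.*
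- **(ii)** *If $\delta=\omega(\log^2N)$, a single red node, wherever it is placed, eventually takes over with probability at least $e^{-(\kappa+o(1))N}$. The complete graph attains this bound.*

*Proof.* (i) Let $\bar P$ be the walk on $G[V_1]$, and let $\sigma_1$ be the restriction of $\sigma$ to $V_1$. For $v\in V_1$ we have $|(P\sigma)_v-(\bar P\sigma_1)_v|\le b/d$. Also $\|\bar P\sigma_1-y\mathbf 1\|_2\le\lambda\sqrt n$. Hence $V_1$ is well mixed.

Apply Lemma 5 with $\varepsilon/2$, and take a union bound over the last round with $y\le s$ before the majority is lost. The same argument applies to $V_2$ with the colors exchanged. Theorem 1 supplies the upper bound on $\mathcal T(G)$.

(ii) The lower bound follows from Theorem 1, since $\rho_B\le1$. In the complete graph, $V$ is well mixed. Whenever $y\le s$, all samples of the next round are blue with probability at least $(1-2s)^{2N}$. So the expected number of rounds with $0<y\le s$ is at most $(1-2s)^{-2N}$. By Lemma 5, red takes over with probability at most $(1-2s)^{-2N}e^{-(\kappa-\varepsilon)N}$, and $s$ and $\varepsilon$ can be taken arbitrarily small. ∎

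Lemma 5 also shows that the takeover inequality is tight for every split. Join a red clique of size $aN$ to a blue clique of size $(1-a)N$ by one edge. Both cliques are well mixed, so $\rho_R\le e^{-(\kappa-o(1))(1-a)N}$ and $\rho_B\le e^{-(\kappa-o(1))aN}$.

The converse to Theorem 2(i) comes from examining when (3) is almost an equality.

**Lemma 6 (Near equality).** *For each $\gamma\in(0,1/8)$, the following holds for all sufficiently small $\varepsilon$. Suppose the ladder has $s_0\le\gamma$ and action at most $K(s_0)+\varepsilon$, and that some $\sigma$ has $C^R(\sigma),C^B(\sigma)\ge(\kappa/2-3\varepsilon)N$. Then there is a cut $(A,V\setminus A)$ such that:*

- *all but $\gamma N$ nodes have at most a $4\gamma$ fraction of their neighbors across the cut;*
- *$\big||A|/N-1/2\big|\le\chi(\gamma)$, where $\chi$ is a fixed function with $\chi(\gamma)\to0$ as $\gamma\to0$.*

**Theorem 3 (Maximal lifetime forces a sparse bisection).** *Suppose $\delta=\omega(\log^2N)$ and $\mathcal T(G)\ge e^{(\kappa/2-o(1))N}$. Then $V$ splits into two sets of size $(1/2+o(1))N$ such that all but $o(N)$ nodes have a $1-o(1)$ fraction of their neighbors on their own side.*

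*Proof.* Fix $\gamma$, then a small $\varepsilon$, and take $\eta\le\gamma$ in the proof of Theorem 1. By (1), for large $N$ some initial configuration has $\rho_R+\rho_B\le e^{-(\kappa/2-\varepsilon)N}$. By (4), some value $\sigma$ of $X(T)$ then satisfies
$$e^{-C^R(\sigma)}+e^{-C^B(\sigma)}\le e^{-(\kappa/2-3\varepsilon)N}.$$
So Lemma 6 applies for each fixed $\gamma$ and all large $N$. Now let $\gamma\to0$ slowly enough. ∎

## 4 Arbitrary Degrees and Asynchronous Updates

Both theorems of this section are proved in Appendix B. The first drops the degree condition and allows any number of colors, at the price of the exact exponent.

**Theorem 4 (All graphs).** *There is an absolute constant $C$ with the following property. On every connected non-bipartite graph, from every coloring with any number of colors, each color present takes over within $2N$ rounds with probability at least $C^{-N}$. Hence the largest expected consensus time over these graphs is $2^{\Theta(N)}$.*

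In continuous time the exponent becomes explicit. In the *$g$-dynamics*, a node changes color at rate $g(q)$, where $q$ is the fraction of its neighbors that have the other color. We assume that:

- $g:[0,1]\to[0,1]$ is nondecreasing and Lipschitz, with $g(0)=0$;
- $g(q)\ge q^c/c$ for some constant $c\geq 1$;
- $g(s)/s<g(1-s)/(1-s)$ for $0<s<1/2$.

The last condition holds whenever adoption is super-linear, meaning that $g(q)/q$ is strictly increasing. Define
$$\kappa_g=\int_0^{1/2}\ln\frac{s\,g(1-s)}{(1-s)\,g(s)}\,ds\ \in(0,\infty).$$

**Theorem 5 (Asynchronous rules).** *Theorems 1 and 2(i) hold for the $g$-dynamics, with time in place of rounds and $\kappa_g$ in place of $\kappa$.*

For $g(q)=q^r$ with $r>1$, we have $\kappa_g=(r-1)\ln2$. Asynchronous 2-Choices is the case $r=2$, so its largest expected consensus time over graphs with $\delta=\omega(\log^2N)$ is
$$2^{N/2+o(N)}.$$
The theorem also covers 3-Majority, for which $g(q)=3q^2-2q^3$, and the mixtures $g(q)=(1-w)q+wq^2$, $0<w\le1$, of Voter and 2-Choices.

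## 5 Conclusions and future work

Up to subexponential factors, the two-community graphs of [CNS19] keep two colors alive as long as any network of degree $\omega(\log^2N)$ can. Every network that matches them has a sparse bisection.

Three questions remain open. First, we do not know whether the exponent $\kappa/2$ is also an upper bound at smaller degrees, where Theorem 4 gives only the order of the exponent. Second, Theorem 3 says nothing about expansion inside the two halves, whereas Theorem 2 assumes it. Third, we do not know whether additional colors can raise the sharp exponent.

## A Omitted Proofs of Section 3

### Proof of Lemma 1

(a) For $\theta\ge0$ we have $0\le\partial_\pi\psi\le1/\pi$, and $F(1,p)\ge F(0,p)=p^2$. This gives the monotonicity. It also shows that $J$ is Lipschitz in $(x,p)$ on $p\ge p_0>0$, uniformly in $y$. As a function of $y\in[0,1]$, $J$ is convex, lower semicontinuous and, by (c), finite. Hence $J$ is continuous.

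For strictness, consider the point with the increased argument. If $J$ vanishes there, we are done. Otherwise, since $y<1$, the supremum there is attained at some finite $\theta>0$. The same $\theta$ gives a strictly larger value at the original point.

(b) This follows from $\theta\pi\le\psi(\pi,\theta)\le\theta\pi+\theta^2/8$ (Fact 1).

(c) For the lower bound take $e^\theta=1/p$ and use $F(\cdot,p)\le2p$. For the upper bound use $\psi\ge\max(0,\theta+\ln\pi)\ge y(\theta+\ln\pi)$ and $\pi\ge p^2$.

(d) Write $\pi_i=F(i,p)$. If $y\le F(x,p)$, take $q_i=\pi_i$. If $y=1$, take $q_i=1$, which corresponds to $\theta\to\infty$. Otherwise take $q_i=\pi_ie^{\theta-\psi(\pi_i,\theta)}$ at the maximizing $\theta$. Stationarity in $\theta$ says that $xq_1+(1-x)q_0=y$, and $D(q_i\|\pi_i)=\theta q_i-\psi(\pi_i,\theta)$.

(e) Go from $s$ through those numbers $y2^{-i}$, $i\geq 0$, that exceed $s$. By (a) and (c), the step into $w$ has action at most $2w\ln(2/w)$. These bounds sum to at most $4y\ln(4/y)$.

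Given a sequence $y_0,y_1,\dots$ as in the statement, let $m_t=\max(s,y_0,\dots,y_t)$. If $m_t>m_{t-1}$, then $m_t=y_t$ and $I(m_{t-1},m_t)\le I(y_{t-1},y_t)$. So the distinct values of $m_t$ form a ladder from $s$ of no larger action. It follows that $K$ is nonincreasing, and the first claim with $y=1/2$ gives $K\le6\ln2$.

Finally, for $s<y\le1/2$ we have $f(s)\le s$. Part (b) then gives
$$I(s,y)\ge2(y-s)(y-f(s))\ge2\int_s^y(u-f(u))\,du.$$
Thus $\kappa\ge2\int_0^{1/2}(u-f(u))\,du=1/16$. ∎

### Proof of Lemma 2

Condition on the event that, for all $t$, the nodes of $R_t$ draw both samples from $R_{t-1}$ in round $t$. The remaining samples keep their law. Couple the conditioned process $X'$ with an unconditioned process $X$ by sharing those samples.

The new color of a node is the majority of its own color and its two sampled colors, and majority is monotone. By induction, $X'(t)\ge X(t)\vee\mathbf 1_{R_t}$. The conditioning event has probability $e^{-\mathrm{cost}}$, and the claim follows. ∎

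### Proof of Lemma 3

*Growing a thin seed.* Let $\eta\le1/4$. Put $\eta_i=\eta2^{-i}$ for $0\le i\le m$, where $m$ is the largest index with $\eta_m\ge8\ln N/\delta$.

For each $i$ there is a set $S_i$ with $|S_i|\le4\eta_iN$ and $P(v,S_i)\ge\eta_i$ for all $v$. To see this, include each node independently with probability $2\eta_i$. The size bound fails with probability at most $1/2$. The bound at a given $v$ fails with probability at most $e^{-\eta_i\delta/4}\le N^{-2}$, by Fact 1.

Set $S=S_0$. The schedule $S_m,\dots,S_0$ has size at most $8\eta N$ and cost at most
$$\sum_i8\eta_iN\ln(2/\eta_i)=O(\eta\ln(1/\eta))\,N.$$
For small $\eta$ both are at most $\varepsilon N/2$. It remains to reach $S_m$, which has $O(N\log N/\delta)$ nodes.

*Reaching the thin seed.* Define the distance between $u$ and $v$ as the least $r$ such that a walk of length $2r$ joins them. This is a finite graph metric, because $G$ is connected and non-bipartite. Nodes at distance at most $r$ are joined by a walk of length exactly $2r$, since a walk may go back and forth along an edge.

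Every unit ball has at least $\delta$ nodes, and the unit balls around every third node of a geodesic are disjoint. Hence the diameter $\Delta$ is at most $3N/\delta$. For the same reason, every ball of integer radius $1\le r\le\Delta/2$ has at least $\delta r/3$ nodes.

Let $k$ be the least positive integer with $2^k\ge\Delta$. Put $A_0=S_m$ and $A_k=\{o\}$. For $0<i<k$, let $A_i$ be a maximal set with pairwise distances greater than $2^i$. The balls of radius $2^{i-1}$ around its nodes are disjoint, so $|A_i|\le6N/(\delta2^i)$.

For $0\le i<k$, every node is within distance $2^{i+1}$ of $A_{i+1}$. So each node of $A_i$ is the end of a walk of length exactly $2^{i+2}$ that starts in $A_{i+1}$. Run these walks in parallel, for $i=k-1,\dots,0$ in turn. Their positions form a schedule from $\{o\}$ to $S_m$ of size at most
$$1+4|S_m|+24kN/\delta=O(N\log N/\delta).$$
Each scheduled node has a neighbor in the preceding set, so it costs at most $2\ln N$. The total cost is $O(N\log^2N/\delta)=o(N)$.

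The combined schedule has length $O(N/\delta+\log N)\le N/2$, and this length does not depend on $o$. ∎

### Proof of Lemma 4

*The floor.* Extend the ladder to a sequence $s_0,\dots,s_M=1$ with additional action at most $\varepsilon/3$. To do so, step slightly above $1/2$, iterate $f$ at zero action until close to $1$, and then step to $1$. The first and last of these steps are cheap, because $I$ is continuous and $I(\frac12,\frac12)=I(1,1)=0$.

Index the initial configuration by time $-1$, and put
$$z(-1)=\sigma\vee\mathbf 1_S,\qquad z(t)=x(t)\vee s_t\quad(0\le t\le M).$$
Consider $j_{v,t}=J\big(z_v(t-1),(Pz(t-1))_v,z_v(t)\big)$.

- We have $j_{v,0}=0$, because $F(z_v(-1),(Pz(-1))_v)\ge x_v(0)\vee\eta^2$.
- If $t\ge1$ and $x_v(t)\ge s_t$, then $j_{v,t}=0$, because $z(t-1)\ge x(t-1)$.
- Otherwise $z_v(t)=s_t$. Since $Pz(t-1)\ge p(t-1)\vee s_{t-1}$, we get $j_{v,t}\le c^R_{v,t}$ for $t\le L$, and $j_{v,t}\le I(s_{t-1},s_t)$ for $t>L$.

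Set $\hat p_v(t)=(Pz(t))_v-\zeta$, where $0<\zeta<\eta^2/2$. Then $\hat p_v(t)\in[\eta^2/2,1)$. By uniform continuity of $J$, we can choose $\zeta$, depending only on $\varepsilon$ and the ladder, so that
$$\sum_{v}\sum_{t=0}^M J\big(z_v(t-1),\hat p_v(t-1),z_v(t)\big)\le C^R(\sigma)+\tfrac23\varepsilon N.\tag{5}$$

*Comparison with independent nodes.* Take independent uniform variables $U_{v,t}$ on $[0,1]$. Start from $X(-1)=Y(-1)=z(-1)$, and set
$$X_v(t+1)=\mathbf 1\{U_{v,t}\le F(X_v(t),(PX(t))_v)\},\qquad Y_v(t+1)=\mathbf 1\{U_{v,t}\le F(Y_v(t),\hat p_v(t))\}.$$
Then $X$ is the 2-Choices dynamics. Since $\hat p$ is deterministic, the $Y_v$ are *independent* two-state Markov chains. Let
$$\mathcal G=\{PY(t)\ge\hat p(t)\text{ for all }-1\le t<M,\text{ and }Y(M)=\mathbf 1\}.$$
On $\mathcal G$, induction gives $X(t)\ge Y(t)$ for all $t\le M$, so $X(M)$ is all red. It remains to bound $\mathbf P(\mathcal G)$ from below.

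*Change of measure.* We build a law $\mathbf Q$ under which the $Y_v$ are still independent Markov chains, and under which $y_v(t):=\mathbf Q(Y_v(t)=1)\ge z_v(t)$. At step $t$, apply Lemma 1(d) to the triple $(y_v(t-1),\hat p_v(t-1),z_v(t))$. Let $Y_v$ move from state $i$ to state $1$ with the resulting probability $q_i$.

By Fact 2 and the monotonicity of $J$ in its first argument, $D(\mathbf Q\|\mathbf P)$ is at most the left side of (5), which is $O(N)$. Since $z(M)=\mathbf 1$, Fact 1 gives
$$\mathbf Q(\mathcal G)\ge1-(M+1)Ne^{-2\zeta^2\delta}=1-o(1).$$
Fact 2 now yields $\ln\mathbf P(\mathcal G)\ge-C^R(\sigma)-\varepsilon N$ for large $N$. The number of rounds used is $M+1\le N/2$. ∎

### Proof of Lemma 5

Take $s<1/4$ with $K(s)\ge\kappa-\varepsilon/3$, and $\gamma<1/4$ with $I(1/2-\gamma,1/2)\le\varepsilon/3$. Write $y_t=y(X(t))$, and let $\hat y_t$ be the point of $[s,1/2]$ nearest to $y_t$.

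*One round.* Let $\Theta=4\ln(1/s)$. For $u\ge s$ and $w\le1/2$, the expression whose supremum defines $I(u,w)$ is at most $-\theta/2+2\ln(1/s)$. So the supremum may be restricted to $\theta\le\Theta$.

For such $\theta$, the function $\psi(F(i,p),\theta)$ is $2e^\Theta$-Lipschitz in $p$. Since $W$ is well mixed,
$$\ln\mathbf E\big[e^{\theta ny_{t+1}}\mid X(t)\big]\le n\big[y_t\,\psi(F(1,y_t),\theta)+(1-y_t)\,\psi(F(0,y_t),\theta)\big]+o(n).$$
The bracket is nondecreasing in $y_t$. Markov's inequality therefore gives, uniformly for $y_t,w\le1/2$,
$$\mathbf P(y_{t+1}\ge w\mid X(t))\le e^{-nI(\hat y_t,w)+o(n)}.\tag{6}$$

*One excursion.* Let $\mu>0$ be the minimum of $u-f(u)$ on $[s,1/2-\gamma]$, and fix an integer $L\ge\kappa/(2\mu^2)$. The event in the lemma implies one of the following.

1. The sequence $y_t$ first reaches $[1/2-\gamma,1]$ at a time $\ell\le L$. Append $1/2$ to $\hat y_0,\dots,\hat y_\ell$ and use Lemma 1(e). This shows that $\hat y_0,\dots,\hat y_\ell$ has action at least $\kappa-2\varepsilon/3$.
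2. All of $y_1,\dots,y_L$ lie in $(s,1/2-\gamma)$. Then $\sum_{t=1}^L(\hat y_t-f(\hat y_{t-1}))\ge L\mu+\hat y_L-\hat y_0\ge L\mu$. By Lemma 1(b) and convexity, $\hat y_0,\dots,\hat y_L$ has action at least $2L\mu^2\ge\kappa$.

There are $n^{O(1)}$ such sequences of values. By (6), each has probability at most $e^{-(\kappa-2\varepsilon/3)n+o(n)}$. A union bound completes the proof. ∎

### Proof of Lemma 6

Let $t_1$ be the last index with $s_{t_1}\le\gamma$, and let $t_2$ be the first with $s_{t_2}\ge1/2-\gamma$. Call the steps $t_1<t\le t_2$ *middle* steps.

*The other steps are cheap.* By Lemma 1(e), the steps up to $t_1$ can be replaced by steps of total action at most $4\gamma\ln(4/\gamma)$. The steps after $t_2$, if any, can be replaced by one step of action at most $I(1/2-\gamma,1/2)$. Let $\chi_0(\gamma)$ be the sum of these two bounds, which tends to $0$ with $\gamma$. The ladder is within $\varepsilon$ of optimal, so its non-middle steps have total action at most $\chi_0(\gamma)+\varepsilon$.

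*A uniform gap on the middle steps.* For $\varepsilon\le1$, each step has action at most $\kappa+1$. On a middle step $s_t>\gamma$, so Lemma 1(c) gives $s_{t-1}\ge\gamma_1:=e^{-(\kappa+3)/\gamma}$. Thus $(s_{t-1},s_t)$ lies in the compact set
$$\mathcal K=\{(s,y):\gamma_1\le s\le1/2-\gamma,\ s\le y\le1/2\}.$$
On $\mathcal K$ we have $y>f(s)$, so $I(s,y)>0$. By Lemma 1(a),
$$c_\gamma:=\min_{\mathcal K}\Big(I(s,y)-\max\{J(s+\gamma,s,y),\,J(s,s+\gamma,y)\}\Big)>0.$$
This constant depends only on $\gamma$. We require $\varepsilon\le\min(\gamma,\gamma c_\gamma/7)$.

*Loyal nodes.* Call $v$ *loyal* if the slack in (3) is less than $c_\gamma$ at every middle step. The total slack over all $v$ and $t$ is at most $(\kappa+\varepsilon)N-(\kappa-6\varepsilon)N=7\varepsilon N$. So all but $\gamma N$ nodes are loyal.

For a loyal $v$ and a middle step $t$, exactly one of the two charges is positive, and it exceeds $I(s_{t-1},s_t)-c_\gamma\geq 0$. If it is the red charge, the definition of $c_\gamma$ forces
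$$x_v(t-1),\ p_v(t-1)<s_{t-1}+\gamma<\tfrac12.\tag{7}$$
If it is the blue charge, the same holds for $1-x_v(t-1)$ and $1-p_v(t-1)$. Comparing (2) at step $t$ with (7) at step $t+1$ shows that a loyal node is charged for the same color at all middle steps.

*The cut.* Put $A=\{v:x_v(t_1)\ge1/2\}$. A loyal node $v\notin A$ is charged for red at step $t_1+1$, so (7) gives
$$P(v,A)\le2p_v(t_1)\le4\gamma.$$
Symmetrically, a loyal node $v\in A$ has $P(v,V\setminus A)\le4\gamma$.

Loyal nodes of $A$ have no red charge at middle steps. Therefore
$$(\kappa/2-3\varepsilon)N\le C^R(\sigma)\le(\kappa+\varepsilon)\big(|V\setminus A|+\gamma N\big)+(\chi_0(\gamma)+\varepsilon)N.$$
Hence $|V\setminus A|/N\ge1/2-O(\gamma+\chi_0(\gamma))$. The blue charges give the same bound for $|A|/N$. ∎

## B Omitted Proofs of Section 4

### Proof of Theorem 4

For each node $o$, we construct a schedule from $\{o\}$ to $V$ of cost $O(N)$ and length at most $2N$. With probability $e^{-\mathrm{cost}}$ it carries the color of $o$ to all nodes, however many colors there are. The expected consensus time is then at most $2NC^N$. The matching lower bound follows from Lemma 5, applied to two cliques of almost equal size joined by an edge.

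*Reaching an edge.* Since $G$ is not bipartite, some edge $uu'$ has both ends at the same graph distance from $o$. Follow shortest paths to $u$ and $u'$ in parallel. The degrees along a shortest path sum to at most $3N$, because each node is adjacent to at most three nodes of the path. So this part costs at most $12N$ and takes at most $N$ rounds.

*A wave with random head starts.* Let $h(w)$ be the graph distance from $w$ to $\{u,u'\}$. Give each $w\notin\{u,u'\}$ a parent, namely a neighbor at height $h(w)-1$. Let $\mathcal D(w)$ consist of $w$ and its descendants, except that $\mathcal D(u)=\mathcal D(u')=V$.

Take independent integer variables $\xi_v$ with $\mathbf P(\xi_v\ge j)=2^{-j}$ for $j\ge0$. Define
$$\ell(w)=\max_{v\in\mathcal D(w)}\big(\xi_v-h(v)+h(w)\big),\qquad\tau(w)=2h(w)-\ell(w),\qquad R_t=\{w:\tau(w)\le t\}.$$
Note that $\ell(w)\ge\xi_w\ge0$. If $w'$ is the parent of $w$, then $\ell(w')\ge\ell(w)-1$, so $\tau(w')\le\tau(w)-1$.

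Consequently the sets $R_t$ increase from $\{u,u'\}$, at time $t_0=\tau(u)=\tau(u')$, to $V$. For $t>t_0$, every node of $R_t$ has a neighbor in $R_{t-1}$.

*The cost.* Fix $w$ and write $t=2h(w)+3-j$, where $t>t_0$. If $j\le0$, all neighbors of $w$ lie in $R_{t-1}$, so $w$ costs nothing. If $j>\ell(w)+3$, then $w\notin R_t$.

In the remaining cases, $R_{t-1}$ contains every neighbor $v$ of $w$ with $\xi_v\ge j$. Let $k_{w,j}\sim\mathrm{Bin}(d_w,2^{-j})$ be the number of these neighbors. Then $w$ has at least $\max(1,k_{w,j})$ neighbors in $R_{t-1}$, and so
$$\ln\frac1{P(w,R_{t-1})}\le\ln\frac{2d_w}{k_{w,j}+1}\le(2j+1)\ln2+\frac{4^{-j}d_w}{k_{w,j}+1}.$$
Summing over $w$ and $j$,
$$\mathrm{cost}\le2\sum_w(\ell(w)+4)^2+2\sum_w\sum_{j\ge1}\frac{4^{-j}d_w}{k_{w,j}+1}.$$

By Fact 1, $\mathbf E[d_w/(k_{w,j}+1)]\le2^j$, so the second term has mean at most $2N$. For the first term, note that for each $v$ and $i\ge0$, at most two nodes $w$ have $v\in\mathcal D(w)$ and $h(v)-h(w)=i$. Hence
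$$\sum_w\ell(w)^2\le2\sum_v\sum_{i=0}^{\xi_v}(\xi_v-i)^2\le2\sum_v\xi_v^3,$$
which has mean $O(N)$.

So some choice of the $\xi_v$ gives cost $O(N)$. Deleting repeated sets does not increase the cost, and it leaves at most $N$ steps. ∎

### Proof of Theorem 5

Put $\alpha(s)=(1-s)g(s)$ and $\beta(s)=sg(1-s)$. Then $\beta>\alpha$ on $(0,1/2)$ and $\alpha>\beta$ on $(1/2,1)$. Extend $g$ to the real line by making it constant on each side of $[0,1]$. Implicit constants may depend on $g$.

Give each node two independent rate-one Poisson processes, of red marks and of blue marks. Each mark carries a uniform label $U$. At a red mark, $v$ becomes red if $U\le g((PX)_v)$. At a blue mark, it becomes blue if $U\le g(1-(PX)_v)$. This construction is monotone.

*Seeding.* Given a schedule, consider the event that for every $t$:

- no node of $R_t$ has a blue mark in $[t-1,t+1]\cap[0,T]$;
- if $t\ge1$, each $v\in R_t$ has a red mark in $(t-1,t)$ with label at most $g(P(v,R_{t-1}))$.

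Since $g(q)\ge q^c/c$, this event has probability at least $e^{-O(\mathrm{cost}+\mathrm{size})}$. On it, if $R_0$ is initially red, induction shows that $R_t$ is red throughout $[t,t+1]\cap[0,T]$. Conditioning on the event can be realized by deleting blue marks and adding red marks.

Thus Lemma 2 holds with the factor $e^{-O(\mathrm{cost}+\mathrm{size})}$. This factor is $e^{-O(\varepsilon)N}$ for the schedules of Lemma 3.

*What remains for the upper bound.* By the Cauchy–Schwarz step in Theorem 1, it suffices to prove the following for every $\sigma$. The probability that red takes over from $\sigma\vee\mathbf 1_S$ by time $N/2$, times the same probability from $(1-\sigma)\vee\mathbf 1_S$, is at least $e^{-(\kappa_g+\varepsilon)N}$.

*The floor.* Fix a small $\gamma>0$ and put $s(1)=g(\eta/3)/3$. Let $s(t)$ solve $\dot s=(1-s)r^+-sr^-$, with rates chosen as follows.

| Range of $s$ | $r^+$ | $r^-$ |
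|---|---|---|
| $[s(1),\frac12-\gamma]$ | $\beta(s)/(1-s)$ | $\alpha(s)/s$ |
| $[\frac12+\gamma,1-\gamma]$ | $g(s)$ | $g(1-s)$ |
| otherwise | $1/(1-s)$ | $0$ |

Then $s$ increases and reaches $1$ at a finite time $M$. With $\Phi$ as in Fact 2, define
$$e_\zeta(t)=(1-s)\,\Phi\big(r^+,g(s-\zeta)\big)+s\,\Phi\big(r^-,g(1-s+\zeta)\big).$$

In the first range, $e_0=(\beta-\alpha)\ln(\beta/\alpha)=\dot s\ln(\beta/\alpha)$, whose integral is at most $\kappa_g$. In the second range $e_0=0$. In the rest, $\dot s=1$ and $e_0\le\ln\frac1{1-s}+O(1)$, so the integral is $O(\gamma\ln(1/\gamma))$. Also $e_\zeta-e_0\to0$ uniformly as $\zeta\downarrow0$.

*The trajectories.* Let $x^R$ and $x^B$ be the solutions, started from $\sigma$ and $1-\sigma$ respectively, of
$$\dot x_v=(1-x_v)\,g\big((Px)_v-\zeta\big)-x_v\,g\big(1-(Px)_v+\zeta\big).\tag{8}$$
For $\zeta=0$ they sum to $\mathbf 1$. By Gronwall's inequality in the maximum norm, $x^R+x^B\ge1-2\gamma$ on $[0,M]$ for all small enough $\zeta$, independently of $G$ and $\sigma$.

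Let $w$ solve (8) from $\sigma\vee\mathbf 1_S$. By Fact 3, $w\ge x^R$. On $S$ we have $w_v(t)\ge e^{-t}$, so $Pw-\zeta\ge\eta/3$ during $[0,1]$ when $\zeta$ is small. Hence $\dot w_v\ge g(\eta/3)-2w_v$ for every $v$, which gives $w_v(1)\ge s(1)$.

Put $z(t)=w(t)$ for $t<1$, and $z(t)=x^R(t)\vee s(t)$ for $1\le t\le M$. Say that $v$ is *charged* at time $t\ge1$ if $x^R_v(t)<s(t)$.

*Independent nodes.* Define
$$\hat p_v(t)=\begin{cases}(Pw(t))_v-\zeta&\text{if }t<1,\\ s(t)-\zeta&\text{if }v\text{ is charged at time }t,\\ (Px^R(t))_v-\zeta&\text{otherwise.}\end{cases}$$
In all cases $\hat p\le Pz-\zeta$. Start $Y$ from $\sigma\vee\mathbf 1_S$, and drive $Y_v$ by the marks of $v$, with $\hat p_v$ in place of $(PX)_v$. For $t<1$ the mean of $Y_v(t)$ is $w_v(t)$. At time $1$, independently turn $Y_v$ blue with the probability that lowers its mean from $w_v(1)$ to $z_v(1)$.

The $Y_v$ are independent. As in Lemma 4, on the event
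$$\mathcal G=\{PY(t)\ge\hat p(t)\text{ for all }t\le M,\text{ and }Y(M)=\mathbf 1\}$$
we have $X\ge Y$, so $X(M)$ is all red.

Under a new law $\mathbf Q$, let $Y_v$ jump up at rate $r^+$ and down at rate $r^-$ while $v$ is charged, and leave its rates unchanged otherwise. The mean of $Y_v(t)$ is then $z_v(t)$, since both solve the same linear equation almost everywhere. In particular $Y(M)=\mathbf 1$ almost surely. By Fact 2,
$$D(\mathbf Q\|\mathbf P)=\sum_v\int_1^M\mathbf 1\{x_v^R(t)<s(t)\}\,e_\zeta(t)\,dt.\tag{9}$$

Cut $[0,1)$ and $[1,M]$ into boundedly many intervals of length at most $\zeta/4$. Within such an interval, $Y_u$ makes at most $\zeta/2$ jumps in expectation under $\mathbf Q$. So it is red throughout the interval with probability at least $z_u(t)-\zeta/2$, for every $t$ in the interval. Apply Fact 1 to these independent indicators, for each interval and each neighborhood. This gives $\mathbf Q(\mathcal G)=1-o(1)$.

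Now repeat the construction from $1-\sigma$, with $x^B$ in place of $x^R$. While $s(t)\le1/2-\gamma$, no node is charged in both constructions, because $x^R+x^B\ge1-2\gamma$. For small $\zeta$, the two relative entropies (9) therefore sum to at most
$$\big(\kappa_g+O(\gamma\ln(1/\gamma))\big)N.$$
Taking $\gamma$ small and applying Fact 2 proves the required product bound.

*The lower bound.* The set $V_1$ is well mixed and $g$ is Lipschitz. So when $V_1$ has $k=yn$ red nodes, $k$ increases by one at rate $n(\alpha(y)+o(1))$ and decreases by one at rate $n(\beta(y)+o(1))$, uniformly over configurations.

Fix a small $\gamma>0$, and put $k_0=\lfloor\gamma n\rfloor$ and $k_1=\lfloor(1/2-\gamma)n\rfloor$. For $k_0<k<k_1$, the ratio of the downward rate to the upward rate is at least some deterministic $r_k=(1-o(1))\beta(k/n)/\alpha(k/n)$. Hence
$$H(k)=\sum_{j=k_0}^{k-1}\ \prod_{i=k_0+1}^{j}r_i$$
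is a supermartingale until $k$ hits $k_0$ or $k_1$. An excursion from $k_0+1$ thus reaches $k_1$ before $k_0$ with probability at most
$$\frac1{H(k_1)}\le\exp\Big(-n\int_\gamma^{1/2-\gamma}\ln\frac{\beta(s)}{\alpha(s)}\,ds+o(n)\Big).$$
Excursions begin at rate at most $n$. Taking $\gamma$ small, a union bound shows that the majority of $V_1$ survives for time $e^{(\kappa_g-\varepsilon)n}$ with probability $1-e^{-\Omega(n)}$. The same holds for $V_2$. ∎

## C Mathematical Tools

**Fact 1 (Bernoulli sums).** Jensen's inequality and Hoeffding's lemma give $\theta\pi\le\psi(\pi,\theta)\le\theta\pi+\theta^2/8$. If $Z$ is a sum of $d$ independent Bernoulli variables, then
$$\mathbf P(Z\le\mathbf EZ-\zeta d)\le e^{-2\zeta^2d},\qquad\mathbf P(Z\le\mathbf EZ/2)\le e^{-\mathbf EZ/8}.$$
If $Z\sim\mathrm{Bin}(d,q)$, then $\mathbf E[1/(Z+1)]\le1/((d+1)q)$.

**Fact 2 (Relative entropy).** For probability laws $\mathbf P,\mathbf Q$ and an event $\mathcal G$,
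$$\ln\mathbf P(\mathcal G)\ge-\frac{D(\mathbf Q\|\mathbf P)+\ln2}{\mathbf Q(\mathcal G)}.$$
Relative entropy is additive over independent coordinates. For two discrete-time Markov chains with the same initial law, it is the sum over time of the $\mathbf Q$-expected relative entropies of the transitions.

For two-state chains in continuous time with the same initial law, suppose the jump rate out of the current state is $a$ under $\mathbf Q$ and $a'$ under $\mathbf P$. Then the relative entropy is $\mathbf E_{\mathbf Q}\int\Phi(a,a')\,dt$, where $\Phi(a,a')=a\ln(a/a')-a+a'$.

**Fact 3 (Kamke's comparison theorem).** Consider a system $\dot x=B(x)$ in which $B$ is Lipschitz and each $B_v$ is nondecreasing in $x_u$ for all $u\ne v$. Two solutions that are ordered at time $0$ remain ordered at all later times.
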